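# On Which Domains Is Randomness Necessary for Adaptive Data Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Adaptive Data Analysis (ADA), a mechanism holding $n$ i.i.d. samples from a domain of size $2^d$ must answer $k$ adaptively chosen statistical queries. Cohen, Kaplan, Mansour, Sapir, Stemmer and Tsfadia recently showed that an unbounded analyst defeats every deterministic mechanism within $O(n\log n)$ queries, in dimension $d=O(n^2\log n)$. In low dimension, however, deterministic mechanisms can answer exponentially many queries. How far down does the impossibility extend?

We show that, for constant accuracy, the critical dimension is $d=\Theta(n)$. For $d\le cn$ we construct an inefficient deterministic mechanism that answers $2^{\Omega(n/\sqrt d)}$ queries, the rate of the best randomized mechanisms. The earlier deterministic exponent was $n/d$. Conversely, for every $\delta>0$, every deterministic mechanism fails within $2^{n^\delta}$ queries in some dimension $d=O_\delta(n)$, where randomized mechanisms answer $2^{\Omega_\delta(\sqrt n)}$. Both statements come from one tight trade-off. Provided that $k\ge Cd$ and $n\ge C\sqrt d\log(k/d)$, having $b$ private random bits suffices if and only if, up to a constant factor,
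$$n\log n+b\ \gtrsim\ d\log\log(k/d).$$

## 1 Introduction

An analyst who chooses each question after seeing the previous answers can gradually fit the sample instead of the population. Dwork et al. [DFH+15a] modeled this danger as a game. A mechanism $\mathcal M$ receives $n$ independent samples from an unknown distribution $\mathcal P$ over a domain $\mathcal X$. An adversarial analyst then asks $k$ queries $q:\mathcal X\to[0,1]$, one at a time, and each answer must be close to the mean of the query under $\mathcal P$. Throughout this paper the accuracy is a constant, neither party is computationally bounded, and $d=\log|\mathcal X|$.

The standard defense is noise. Private multiplicative weights [HR10, BNS+16] answers $2^{\Omega(n/\sqrt d)}$ queries, and Lyu and Talwar [LT25] proved this rate optimal for small constant error, in their range of parameters.

Cohen et al. [CKM+26] asked whether noise can be avoided, and proved that in general it cannot. A mechanism with $b$ private bits fails within $O(n\log n+b)$ queries in dimension $O(n^2\log n+nb)$. In that dimension, even randomized mechanisms stop at about $n^2$ queries [HU14, SU15].

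Their theorem leaves open the entire regime in which randomized mechanisms answer exponentially many queries. The known deterministic approach there is based on description length [DFH+15b]. Describing $d$ hypothesis updates among $k$ queries takes about $d\log(k/d)$ bits, so this approach guarantees no more than $d\cdot2^{O(n/d)}$ queries. Is the gap between the exponents $n/d$ and $n/\sqrt d$ the price of determinism?

### 1.1 Our Contributions

We show that the price of determinism is governed by $d\log\log(k/d)$ rather than $d\log(k/d)$.

**A lower bound on small domains.** Our attack trades queries for dimension at a doubly exponential rate.

**Theorem 1.1.** *There is a constant $C_1$ such that the following holds for all sufficiently large $n$ and all integers $0\le b\le n^2$ and $256\le L\le\sqrt n$. Let*
$$d_0=C_1\,\frac{n\log n+b}{\log L}.$$
*There is a domain of size at most $2^{d_0}$ on which every mechanism with at most $b$ private random bits can be defeated: some distribution, uniform on at most $21n$ points, and some unbounded analyst force an error above $0.1$ within $d_0\,2^{6L}$ Boolean queries, with probability at least $9/10$.*

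As in [CKM+26], the distribution and the analyst depend on the mechanism.

**A matching mechanism.** This trade-off is optimal.

**Theorem 1.2.** *For all $\varepsilon,\beta\in(0,1)$ there is a constant $C_2\ge1$ such that the following holds. Let $d\ge1$, $|\mathcal X|\le 2^d$ and $k\ge4d$, and suppose that*
$$n\ge C_2\sqrt d\,\log(k/d)\qquad\text{and}\qquad n\log n+b\ge C_2\,d\log\log(k/d).$$
*Then some inefficient mechanism with $b$ private random bits answers $k$ adaptive queries within error $\varepsilon$, with probability at least $1-\beta$.*

The first condition is the usual sample size for randomized mechanisms. When it holds, the two theorems determine the required entropy up to a constant factor.

**Corollary 1.3.** *There are constants $c,C>0$ such that the following holds whenever $|\mathcal X|=2^d$, $k\ge Cd$ and $n\ge C\sqrt d\log(k/d)$. A $0.1$-accurate mechanism for $k$ queries with $b$ private bits exists if $n\log n+b\ge C\,d\log\log(k/d)$, and does not exist if $n\log n+b\le c\,d\log\log(k/d)$.*

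**Deterministic mechanisms.** Let $k_{\rm det}(n,d)$ be the supremum of the numbers of queries supported by $0.1$-accurate deterministic mechanisms on a domain of size $2^d$.

**Corollary 1.4.** *There are constants $c,C>0$ such that, for all sufficiently large $n$:*

| Dimension | Deterministic mechanisms |
|---|---|
| $d\le cn$ | $k_{\rm det}\ge 2^{\Omega(n/\sqrt d)}$ |
| $Cn\le d\le cn\log n$ | $\log\log(k_{\rm det}/d)=\Theta\big((n\log n)/d\big)$ |
| $d\ge cn\log n$ | $k_{\rm det}=O(n\log n)$ |

Thus deterministic mechanisms achieve the randomized rate up to linear dimension. They then fall from $2^{\Omega(\sqrt n)}$ queries to $O(n\log n)$ while $d$ grows by only a logarithmic factor. Over the same interval, randomized mechanisms continue to answer $2^{\Omega(\sqrt{n/\log n})}$ queries.

### 1.2 Technical Overview

#### 1.2.1 Extracting many bits from one table

We use the distribution of [CKM+26]. The domain is an array, and each row hides one support point. For a fixed distribution, the analyst's uncertainty about the sample and the seed is $O(n\log n+b)$ bits.

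In each phase, the analyst draws a table of signs whose entries on the support have biases $\theta_1,\dots,\theta_\ell$ in $\ell=6L$ blocks of rows. This spends about one bit of each hidden location. The analyst then asks all $2^\ell$ queries obtained by negating some of the blocks. If $\theta$ is large, no vector of answers is accurate for both $\theta$ and $-\theta$. The Borsuk–Ulam theorem then yields a $\theta$ at which every accurate answer vector keeps only a $1/L$ fraction of the candidates. Each bit of dimension therefore buys $\log L$ bits of progress.

#### 1.2.2 Replacing the coupling by weights and tracing

This argument needs continuity in $\theta$ over an entire cube. The coupling of [CKM+26] provides continuity only along a path, and its authors note that cycles are an obstacle to extending it.

We instead assign weights to *all* datasets over the domain, including those outside the support. The weights are polynomials in $\theta$, so continuity is automatic. The danger is that progress on these datasets may not be progress on the real candidates. When that happens, some set of support points is conspicuously correlated with the answers, and the analyst exposes it. We show that only $2n$ points are ever exposed, and that each costs $O(\log n)$ bits of progress.

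#### 1.2.3 Testing with few coin flips

Multiplicative weights makes $O(d)$ updates. Usually, every test of whether to update is noisy, and the update positions can carry $d\log(k/d)$ bits of entropy. We choose each test's threshold deterministically, using a second set of weights over small proxy datasets, so that *every* possible sample is near the threshold only $d\cdot\mathrm{polylog}(k/d)$ times. Only these tests need coins. Their outcomes carry $O(d\log\log(k/d))$ bits, which we take from the seed and the order of the sample.

### 1.3 Other Related Works

The hidden locations, the elimination of sample–seed pairs, and the use of the sample's order as a source of coins come from [CKM+26]. Lemma 3.2 plays the role of their key probabilistic lemma. Exposing sample points is central to fingerprinting attacks [HU14, SU15]. Our rule for exposing sets resembles the fixing of non-dense blocks in [GLM+16] and the use of partial derivatives in [KV00]. Lemma 3.1 is a variant of the classical Borsuk–Ulam bound on Urysohn width. Related topological arguments are used for list replicability [DPVV23, CCMY24].

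Our mechanism builds on sparse vector and private multiplicative weights [DNR+09, HR10], small proxy datasets [BLR13, RR10], region growing [LR99], and generalization from total variation stability [BNS+16]. Coins are extracted as in [Eli72] and spent as in [HH97].

The idea of flipping coins only near a rounding boundary appears in work on the randomness complexity of private query release [CSV25, Ghe25]; see also [GKKM26]. Those works treat a fixed batch of queries. Gribelyuk et al. [GLL+26] recently improved the dependence of randomized ADA mechanisms on the accuracy, which we do not optimize.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $t_+=\max\{t,0\}$. For a query $q$, we write $q(\mathcal P)$ for its mean under a distribution $\mathcal P$ and $q(S)$ for its average over a dataset $S$.

**Definition 2.1 (Mechanisms).** A mechanism with $b$ private bits receives an ordered sample $S\sim\mathcal P^n$ and an independent uniform seed $\sigma\in\{0,1\}^b$. Each answer is a function of $S$, $\sigma$, and the full descriptions of the queries asked so far. The mechanism is *deterministic* if $b=0$.

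**Definition 2.2 (Accuracy).** A mechanism is *$\varepsilon$-accurate* for $k$ queries if, for every $\mathcal P$ and every analyst, with probability at least $9/10$ all $k$ answers are within $\varepsilon$ of the means under $\mathcal P$. The analyst may know both $\mathcal P$ and the mechanism.

Besides the inequalities of Hoeffding and McDiarmid, we use the following.

**Theorem 2.3 (Borsuk–Ulam; see [Mat03]).** *Every continuous map $f$ from the unit sphere in $\mathbb R^{m+1}$ to $\mathbb R^m$ has a point $u$ with $f(u)=f(-u)$.*

## 3 A Lower Bound on Small Domains

This section proves Theorem 1.1. We assume throughout that $n$ is sufficiently large, and set $\ell=6L$.

### 3.1 Two key lemmas

A *label* is a vector of signs $a=(a_y)$ indexed by $y\in\{\pm1\}^\ell$. Its *margin* at $\theta\in\mathbb R^\ell$ is
$$\operatorname{mar}_a(\theta)=\min_y\ a_y\langle y,\theta\rangle/\ell .$$
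The margin is $1$-Lipschitz in the maximum norm.

**Lemma 3.1.** *For each label $a$, let $g_a$ be continuous and nonnegative on $[-0.9,0.9]^\ell$, and put $g=\sum_ag_a$. There is a point $\theta$ such that every label with $\operatorname{mar}_a(\theta)>-0.6$ satisfies $g_a(\theta)\le g(\theta)/L$.*

*Proof.* Let $\varphi_a=(g_a-g/L)_+\cdot(\operatorname{mar}_a+0.6)_+$. We seek a common zero of these functions. At any point, fewer than $L$ of them are nonzero. Choose distinct reals $t_a$ and define
$$f(\theta)=\sum_a\varphi_a(\theta)\,(1,t_a,\dots,t_a^{2L-1})\in\mathbb R^{2L}.$$

For a unit vector $u\in\mathbb R^{2L+1}$, let $p_u$ be the polynomial with coefficient vector $u$. It has at most $2L$ roots, so the $(2L+1)$-st smallest of $|p_u(1)|,\dots,|p_u(\ell)|$ is positive. By compactness, this quantity is at least some $\eta>0$ for all $u$. Let $\theta(u)_j$ be $p_u(j)/\eta$ clipped to $[-0.9,0.9]$. The map $u\mapsto\theta(u)$ is continuous and odd, and $\|\theta(u)\|_1\ge0.9\cdot4L=0.6\ell$.

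Theorem 2.3 gives $\theta=\theta(u)$ with $f(\theta)=f(-\theta)$. This equation involves fewer than $2L$ Vandermonde vectors, which are linearly independent. Hence $\varphi_a(\theta)=\varphi_a(-\theta)$ for every $a$. Taking $y$ to be the sign vector of $\theta$ shows that each label has margin at most $-0.6$ at one of $\pm\theta$. So $\varphi_a(\theta)=0$ for every $a$. ∎

A *table* is a function $Q:\mathcal X\to\{\pm1\}$. A dense set of tables looks uniform away from a small set of points.

**Lemma 3.2.** *Let $\mathcal Q$ contain at least a $2^{-N}$ fraction of all tables. There is a set $E_1$ of at most $2^{7N}$ points such that, for every $\Gamma\subseteq\mathcal X\setminus E_1$ with $|\Gamma|\le2N$, a uniform $Q\in\mathcal Q$ takes each sign pattern on $\Gamma$ with probability $(1\pm2^{-N})2^{-|\Gamma|}$.*

*Proof.* Put $c_B=\mathbb E_{Q\in\mathcal Q}\prod_{x\in B}Q(x)$. Parseval's identity gives $\sum_Bc_B^2\le2^N$, so at most $2^{7N}$ nonempty sets $B$ have $|c_B|>8^{-N}$. Let $E_1$ contain one point from each. The probability of a pattern on $\Gamma$ is $2^{-|\Gamma|}\big(1+\sum_{\emptyset\ne B\subseteq\Gamma}\pm c_B\big)$, and the sum has absolute value at most $4^N8^{-N}$. ∎

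### 3.2 The distribution and the weights

Let $N$ be the least multiple of $\ell$ that is at least $20n$, so $N\le21n$. Set
$$T=2n+\Big\lceil\frac{47n\log n+2b}{\log L}\Big\rceil,\qquad M=2^{T+9N},\qquad K=n^{10},\qquad\kappa=n^{-12}.$$
Also set $\gamma=2^{-N}$ and $\rho=(1+\gamma)/(1-\gamma)$. Since $b\le n^2$, we have $T+N<n^3$ and $\rho^T=1+o(1)$.

The domain is $\mathcal X=[N]\times[M]$. Draw $R$ uniformly from $[M]^N$, and let $\mathcal P$ be uniform on $Z=\{(i,R_i):i\in[N]\}$. Divide the rows into $\ell$ equal blocks. For $\theta\in\mathbb R^\ell$, write $\theta_x$ for the coordinate belonging to the block of the point $x$.

**Queries.** Fix a mechanism. The attack has $T$ *phases*. In each phase, the analyst chooses a table $Q$ and asks, in lexicographic order, the queries
$$q_y(x)=\mathbb 1\{y_xQ(x)=1\},\qquad y\in\{\pm1\}^\ell.$$
The resulting label has $a_y=1$ if the answer to $q_y$ is at least $1/2$, and $a_y=-1$ otherwise. A *history* $\tau$ lists the tables and labels so far. A pair $(S,\sigma)\in\mathcal X^n\times\{0,1\}^b$ *survives* $\tau$ if it produces these labels on these tables. We do not require $S$ to lie in $Z$.

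**Weights.** For $\mu:\mathcal X\to[0,\infty)$ and $B\subseteq\mathcal X$, write $\mu^B=\prod_{x\in B}\mu(x)$. Define
$$G_\tau(\mu)=\sum_{(S,\sigma)\text{ surviving }\tau}\mu^{\operatorname{set}(S)},$$
where $\operatorname{set}(S)$ is the set of distinct points of $S$. This polynomial is multilinear, has degree at most $n$, and has nonnegative coefficients. Let $\partial_A$ denote differentiation in all the variables of $A$. Comparing monomials gives, for every set $A_0$,
$$\sum_{A':\,|A'|=j,\ A'\cap A_0=\emptyset}\mu^{A'}\,\partial_{A_0\cup A'}G_\tau(\mu)\ \le\ n^j\,\partial_{A_0}G_\tau(\mu).\tag{1}$$

The analyst maintains a *state* $(\tau,\lambda,J)$, where $\lambda$ is a weight function and $J\subseteq Z$ is the set of *exposed* points. Points of $Z\setminus J$ are *hidden*. Initially $\tau$ and $J$ are empty and $\lambda\equiv1/M$. We track two quantities:
$$W=G_\tau(\lambda+\kappa\mathbb 1_J),\qquad \Phi=G_\tau(\lambda+\kappa\mathbb 1_Z).$$
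The first depends only on the state, and $W\le\Phi$.

The true sample and seed always survive, so $\Phi\ge\kappa^n$. Each coefficient of $G_\tau$ is at most $2^bn^n$, and initially $\lambda+\kappa\mathbb 1_Z$ has total mass at most $N+1$. Therefore
$$\Phi\ge n^{-12n}\ \text{ always},\qquad\Phi\le2^bn^n(N+2)^n\le2^bn^{3n}\ \text{ initially}.\tag{2}$$

### 3.3 Making progress in a single phase

**Lemma 3.3.** *From any state with $W>0$, and without further knowledge of $R$, one can determine a vector $\theta\in[-0.9,0.9]^\ell$, a set of tables $\mathcal Q$, and a set $E$ of at most $2^{8N}$ points with the following properties.*

1. *The conclusion of Lemma 3.2 holds for $\mathcal Q$ outside $E$.*
2. *Let $Q\in\mathcal Q$, let $a$ be a label with $\operatorname{mar}_a(\theta)\ge-0.5$, and put*
$$\lambda'(x)=\lambda(x)\,(1+\theta_xQ(x))\,\mathbb 1\{x\notin E\}.\tag{3}$$
*Then $G_{\tau,(Q,a)}(\lambda'+\kappa\mathbb 1_J)\le8W/L$.*

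*Proof.* Expand, in variables $z(x)$,
$$G_\tau(\lambda z+\kappa\mathbb 1_J)=\sum_{|B|\le n}m_Bz^B.$$
Here $m_B\ge0$ and $\sum_Bm_B=W$. Let $E_0$ consist of the points $x$ with $\sum_{B\ni x}m_B>8^{-n}W$. Then $|E_0|\le n8^n$.

For a table $Q$, substitute $z(x)=(1+\theta_xQ(x))\mathbb 1\{x\notin E_0\}$ and call the result $g^Q(\theta)$. Define $g_a^Q(\theta)$ in the same way from $G_{\tau,(Q,a)}$. Every pair produces exactly one label, so $g^Q=\sum_ag^Q_a$.

*The total weight is concentrated.* Fix $\theta$, and let $Q$ be uniform over all tables. Then $\mathbb E\,g^Q(\theta)\le W$. Terms with disjoint sets $B,B'$ are independent, and $\mathbb E[z^Bz^{B'}]\le2^n$ always. Only sets avoiding $E_0$ contribute, so
$$\operatorname{Var}g^Q(\theta)\le2^n\sum_{B\cap E_0=\emptyset}m_B\sum_{x\in B}\sum_{B'\ni x}m_{B'}\le n4^{-n}W^2.$$
Let $\Theta$ be the set of points of $[-0.9,0.9]^\ell$ whose coordinates are multiples of $1/(20n)$. Since $\ell\le6\sqrt n$, we have $|\Theta|\le2^n$. By Chebyshev's inequality and a union bound, at least half of all tables satisfy $g^Q(\theta)\le2W$ throughout $\Theta$. Call these tables *good*.

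*Each good table has a useful bias.* Apply Lemma 3.1 to the functions $g^Q_a$ to obtain $\theta^*$, and round it to a nearest point $\theta\in\Theta$. Each $g_a^Q$ is a nonnegative combination of products of at most $n$ factors $1\pm\theta_j$, each of which is at least $0.1$. Its values at $\theta$ and $\theta^*$ are therefore within a factor $(1+\frac1{2n})^n<2$. If $\operatorname{mar}_a(\theta)\ge-0.5$, then $\operatorname{mar}_a(\theta^*)>-0.6$, and so
$$g^Q_a(\theta)\le2g^Q_a(\theta^*)\le\frac{2g^Q(\theta^*)}L\le\frac{4g^Q(\theta)}L\le\frac{8W}L.$$

*One bias serves many tables.* Let $\theta$ be the grid point obtained most often, and let $\mathcal Q$ be the set of good tables that yield it. Its density is at least $2^{-n-1}\ge2^{-N}$. Take $E=E_0\cup E_1$, with $E_1$ from Lemma 3.2. Setting the additional weights on $E_1$ to zero can only decrease the polynomial. ∎

### 3.4 Handling adaptivity and completing the proof

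The analyst knows $R$ and repeats the following loop.

1. **Trace.** Put $\mu=\lambda+\kappa\mathbb 1_J$. Choose $A\subseteq Z\setminus J$ maximizing $K^{-|A|}\partial_AG_\tau(\mu)$, using a fixed tie-breaking rule that prefers $\emptyset$. If $A\ne\emptyset$, add $A$ to $J$ and restart the loop.
2. **Prepare.** Halt if $T$ phases are complete. Otherwise compute $(\theta,\mathcal Q,E)$ by Lemma 3.3. If $E$ contains a hidden point, add the first such point to $J$ and restart the loop.
3. **Run a phase.** For the hidden points $x$, draw independent signs $v_x$ with means $\theta_x$. Draw $Q$ uniformly from $\mathcal Q$, conditioned on $Q(x)=v_x$ for all hidden $x$. Ask the queries, append $(Q,a)$ to $\tau$, and update $\lambda$ by (3).

Whenever tracing selects $\emptyset$, multilinearity gives
$$\Phi=\sum_{A\subseteq Z\setminus J}\kappa^{|A|}\partial_AG_\tau(\mu)\le(1+\kappa K)^NW\le2W.\tag{4}$$
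In particular, $W>0$ when Lemma 3.3 is invoked.

During a phase, all hidden points lie outside $E$. The conditioning is therefore possible, and each $Q\in\mathcal Q$ is drawn with probability at most
$$\frac1{(1-\gamma)|\mathcal Q|}\prod_{x\text{ hidden}}(1+\theta_xQ(x)).\tag{5}$$
Finally, $\lambda(x)\le2^T/M=2^{-9N}$ at all times.

#### 3.4.1 Few points are exposed

**Lemma 3.4.** *With probability $1-o(1)$ over $R$, the sample, the seed and the analyst's coins, at most $2n$ points are ever exposed.*

*Proof.* Fix the seed and the row indices of the sample, which are independent of $R$. Call a row *innocent* if it is not sampled. It suffices to bound the probability that $n$ or more innocent rows are exposed.

Regard each enlargement of $J$, and each phase, as one *step*. There are fewer than $n^3$ steps. Stop as soon as at least $n$ innocent rows have been exposed. The *schedule* specifies which rows have been exposed by then, and at which steps. At most $n^{3n}(Nn^3)^f\le n^{8f}$ schedules involve exactly $f\ge n$ innocent rows.

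Fix such a schedule, let $I$ be its set of $f$ innocent rows, and condition on $R_i$ for all $i\notin I$. The sample is now fixed. A *record* lists the points exposed, or the table drawn, at each step until we stop. Each prefix of a record determines the labels and hence the state. A complete record also determines $R_I$. We consider only records that have positive probability and follow the schedule.

*The probability of one record.* This is at most $M^{-f}$ times the product of (5) over the phases. Consider a support point $x$ in a row of $I$. It lay outside $E$ in every phase before its exposure. Its factor $1/M$ and its factors in (5) therefore multiply to exactly $\lambda(x)$, evaluated at the time of exposure. Thus the probability of the record is at most a product of *costs*, one for each step:

- A phase with table $Q$ costs the expression (5), with the product restricted to hidden points in rows outside $I$.
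- An exposure of $A=A_0\cup A'$, where $A'$ is the part in rows of $I$, costs $\lambda^{A'}$.

Each cost depends only on the record up to that step and on the fixed data.

*Summing over the next step.* Fix a prefix. If the next step is a phase, the hidden points in rows outside $I$ are fixed and avoid $E$. By Lemma 3.3(1), the costs sum to at most $\rho$.

If the next step is an exposure, then $A_0$ and $j=|A'|$ are fixed. For $j=0$ there is one continuation, of cost $1$. Suppose $j\ge1$. A set selected by tracing satisfies
$$\partial_{A_0\cup A'}G_\tau(\mu)>0\qquad\text{and}\qquad\partial_{A_0\cup A'}G_\tau(\mu)\ge K^j\,\partial_{A_0}G_\tau(\mu).$$
By (1) and $\lambda\le\mu$, the costs of such sets sum to at most $(n/K)^j$. (If $\partial_{A_0}G_\tau(\mu)=0$, then (1) forces all these costs to vanish.) Exposures made during preparation have $j=1$ and total cost at most $|E|\,2^{-9N}\le n/K$. Altogether the sum is at most $(2n/K)^j$.

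Summing from the last step to the first, the schedule has probability at most $\rho^T(2n/K)^f$. A union bound over schedules gives
$$\rho^T\sum_{f\ge n}(2n^9/K)^f=\rho^T\sum_{f\ge n}(2/n)^f=o(1).\qquad∎$$

#### 3.4.2 The potential rarely jumps

Exposures leave $\Phi$ unchanged. Write $\Phi_t$ for its value after $t$ phases.

**Lemma 3.5.** *With probability $1-o(1)$, we have $\Phi_t\le n^4\Phi_{t-1}$ for every $t\le T$.*

*Proof.* Condition on $R$, the sample, the seed, everything before phase $t$, and the signs $v$ of this phase. Ignoring the new label gives $\Phi_t\le G_\tau(\lambda'+\kappa\mathbb 1_Z)$.

On $Z$ we have $\lambda'+\kappa\le2\lambda+\kappa\le(1+\frac1{2n})(\lambda+\kappa)$. For $B\subseteq\mathcal X\setminus Z$ with $|B|\le n$, we claim that $\mathbb E(\lambda')^B\le\rho\lambda^B$. The left side is zero if $B$ meets $E$. Otherwise, apply Lemma 3.3(1) to $B$ together with the hidden points. Each pattern on $B$ has conditional probability at most $\rho2^{-|B|}$, which proves the claim.

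Summing over monomials gives $\mathbb E\Phi_t\le e^{1/2}\rho\,\Phi_{t-1}\le2\Phi_{t-1}$. Markov's inequality and $T<n^3$ complete the proof. ∎

#### 3.4.3 Proof of Theorem 1.1

By Hoeffding's inequality, with probability at least $1-T2^{\ell+1}e^{-N/200}=1-o(1)$, every phase and every $y$ satisfy
$$\Big|\sum_{x\text{ hidden}}y_x(v_x-\theta_x)\Big|\le0.1N.$$
Assume this event and those of Lemmas 3.4 and 3.5. Suppose, for contradiction, that every answer has error at most $0.1$.

We have $2q_y(\mathcal P)-1=\frac1N\sum_{x\in Z}y_xQ(x)$. This is within $0.1+2|J|/N\le0.3$ of $\langle y,\theta\rangle/\ell$. Accuracy implies $a_y(2q_y(\mathcal P)-1)\ge-0.2$. Hence $\operatorname{mar}_a(\theta)\ge-0.5$ in every phase.

Call a phase *quiet* if the tracing that immediately follows it selects $\emptyset$. At most $2n$ phases are not quiet. For a quiet phase, (4) and Lemma 3.3(2) give
$$\Phi_t\le\frac{16}L\,\Phi_{t-1}\le L^{-1/2}\,\Phi_{t-1}.$$
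Consequently
$$\Phi_T\le2^bn^{3n}\cdot n^{8n}\cdot L^{-(T-2n)/2}<n^{-12n},$$
which contradicts (2).

The mechanism therefore errs with probability $1-o(1)$. By averaging, it errs with probability at least $9/10$ for some fixed $R$. The attack uses $T2^{6L}$ queries. Since $\log L\le\log n$, both $T$ and $\log|\mathcal X|=T+9N+\log N$ are $O((n\log n+b)/\log L)$. ∎

## 4 A Matching Mechanism

This section proves Theorem 1.2. We first analyze an *ideal* mechanism with unlimited coins, and then supply those coins from the sample and the seed. By averaging, we may fix a deterministic analyst.

### 4.1 The ideal mechanism

Set
$$\alpha=\varepsilon\beta/8,\qquad U=\lceil2d/\alpha^2\rceil,\qquad k'=2(k+U),\qquad m=\lceil\ln(k'/U)\rceil.$$
Let $r\ge2$ be the least integer with $e^r\ge26m(m+r)^2/\alpha^2$, and put
$$w=\frac{\alpha}{2\lceil m/r\rceil},\qquad\Lambda=\frac{r+3}w,\qquad s=\lceil\Lambda^2m\rceil.$$
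Then $\Lambda\le5(m+r)/\alpha$ and $s\le e^r$. With constants depending only on $\alpha$,
$$U=O(d),\qquad\Lambda=O(\log(k/d)),\qquad r=O(\log\log(k/d)).\tag{6}$$
Define
$$\psi(z)=\min\{\pi/2,\ 2(e^z-e^{-r})_+\}.$$
This function equals $0$ for $z\le-r$ and $\pi/2$ for $z\ge0$.

The mechanism keeps a distribution $h$ on $\mathcal X$, initially uniform. It also keeps a weight for every *proxy* $Y\in\mathcal X^s$, initially $1$.

**Testing a query $q$.** For any dataset $Y$, put $\Delta(Y)=q(Y)-q(h)$. Let $F(u)$ be the weighted fraction of proxies with $\Delta(Y)\ge u$.

1. Choose the largest $u\in\{\alpha,\alpha-w,\dots,\alpha/2+w\}$ such that
$$F(u-w)\le e^r\big(F(u)+e^{-m}\big).\tag{7}$$
2. Call a proxy *high* if $\Delta(Y)\ge u$, and *borderline* if $u-w\le\Delta(Y)<u$. Multiply the weights of high proxies by $1/2$, and those of borderline proxies by $1+e^{-r}/2$.
3. Put $z=\Lambda(\Delta(S)-u)+1$. The test *fires* with probability $\sin^2\psi(z)$. If it fires, multiply each $h(x)$ by $e^{2\alpha q(x)}$ and normalize.

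A suitable $u$ exists, since otherwise $F(\alpha/2)>e^{r\lceil m/r\rceil-m}\ge1$.

**Answering a query $q$.** Test $q$ and then $1-q$, starting over whenever a test fires. Once both pass without firing, answer $q(h)$.

A *run* is the sequence of test outcomes. Each prefix of a run determines the next query tested, the distribution $h$, the proxy weights and the threshold $u$. The sample enters only through the firing probabilities, and only as a multiset.

**Lemma 4.1.** *For every $S$, every run of positive probability has at most $U$ firings and at most $k'$ tests. All its answers are within $\alpha$ of the empirical averages.*

*Proof.* A test that does not fire has $z<0$, so $\Delta(S)<\alpha$. This proves the accuracy claim.

A test that fires has $z>-r$, so $\Delta(S)>u-w\ge\alpha/2$. By Hoeffding's lemma, the update decreases the relative entropy of the empirical distribution with respect to $h$ by
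$$2\alpha\,q(S)-\ln\mathbb E_he^{2\alpha q}\ge2\alpha\Delta(S)-\alpha^2/2\ge\alpha^2/2.$$
This relative entropy starts at most $d$ and stays nonnegative, so there are at most $U$ firings. Each pass has at most two tests and ends with a firing or an answer. ∎

### 4.2 Few tests need a coin

Call a test *near* for $S$ if $z\ge-r-1$. Only near tests can fire.

**Lemma 4.2.** *For every $S$, every run of positive probability has at most $6e^{2r}U$ near tests. Consequently, at most $e^{(2r+3)U}$ runs have positive probability.*

*Proof.* Fix such a run. Draw a proxy $Y$ by sampling $s$ times from $S$ with replacement. For each tested query,
$$\Pr\big[|q(Y)-q(S)|>1/\Lambda\big]\le2e^{-2s/\Lambda^2}\le e^{-m}.$$
Hence some proxy $Y$ is within $1/\Lambda$ of $S$ on all but at most $k'e^{-m}\le U$ *exceptional* tests. Fix this proxy.

If $Y$ is high in a non-exceptional test, then $z\ge0$ and the test fires. So $Y$ is high at most $2U$ times.

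By (7), each test multiplies the total proxy weight by at most
$$1-F(u)/2+e^{-r}F(u-w)/2\le1+e^{-m}.$$
The final total is therefore at most $e^{sd+U}$. Suppose that $Y$ is borderline $t$ times. Comparing its weight with the total, and using $\ln(1+e^{-r}/2)\ge e^{-r}/4$, gives
$$te^{-r}/4-2U\le sd+U.$$
Thus $t\le4e^r(e^r+3)U$.

In a non-exceptional near test, $\Delta(Y)\ge u-(r+3)/\Lambda=u-w$, so $Y$ is high or borderline. The number of near tests is at most $3U+t\le6e^{2r}U$.

Finally, a run is determined by which of its near tests fire, and at most $U$ do. The estimate $\sum_{j\le U}\binom Aj\le(eA/U)^U$, with $A=\lfloor6e^{2r}U\rfloor$, proves the second claim. ∎

### 4.3 Stability and generalization

**Lemma 4.3.** *Suppose $n\ge\Lambda$. If $S$ and $S'$ differ in one entry, the laws of their runs have total variation distance at most $15\Lambda\sqrt U/n$.*

*Proof.* Put $\delta=\Lambda/n$. At a node $v$ of the tree of runs, let $\psi$ and $\psi'$ be the angles used by the two samples. The corresponding values of $z$ differ by at most $\delta$. Moreover $\psi+2e^{-r}=2e^{\bar z}$, where $\bar z$ is $z$ clipped to a fixed interval. Hence
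$$|\psi-\psi'|\le2\delta(\psi+2e^{-r}).$$
Both angles vanish unless the test is near for $S$.

Let $\xi_v=1-\cos(\psi-\psi')$. Using $\psi\le\frac\pi2\sin\psi$, we obtain
$$\xi_v\le\tfrac12(\psi-\psi')^2\le\delta^2\big(10\sin^2\psi+16e^{-2r}\,\mathbb 1\{v\text{ is near for }S\}\big).$$
Let $P(v)$ and $P'(v)$ be the probabilities of reaching $v$. Lemmas 4.1 and 4.2 give
$$\sum_vP(v)\xi_v\le\delta^2(10U+96U),$$
where the sum is over internal nodes. By symmetry, the same bound holds for $P'$.

The values of $\sqrt{PP'}$ at the two children of $v$ sum to $\sqrt{P(v)P'(v)}\,(1-\xi_v)$. Telescoping, and using $\sqrt{PP'}\le(P+P')/2$, yields
$$1-\sum_{\text{leaves}}\sqrt{PP'}=\sum_v\sqrt{P(v)P'(v)}\,\xi_v\le106\,\delta^2U.$$
By Cauchy–Schwarz, the squared total variation distance is at most twice the left side. ∎

**Lemma 4.4.** *If $C_2$ is large enough, the ideal mechanism makes an error above $\varepsilon$ with probability at most $\beta/4$.*

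*Proof.* We use the monitor argument of [BNS+16]. By (6), the distance in Lemma 4.3 is at most $\alpha$. Among all query–answer pairs $(q,a)$ and their complements $(1-q,1-a)$, let $(q^*,a^*)$ maximize $a-q(\mathcal P)$. The maximum is the largest error of the run.

Replacing a sample point $x_i$ by an independent copy changes the conditional law of $q^*$ by at most $\alpha$, and makes $q^*$ independent of $x_i$. Hence $\mathbb E\,q^*(x_i)\le\mathbb E\,q^*(\mathcal P)+\alpha$. Average over $i$ and use $a^*\le q^*(S)+\alpha$. The largest error has expectation at most $2\alpha$, and Markov's inequality finishes the proof. ∎

### 4.4 Supplying the coins, proof of Theorem 1.2

Let $D$ be the number of distinct points in $S$. The final mechanism has two modes.

**Few distinct points: $D\le\alpha^2n$.** The mechanism returns empirical averages. We show that it enters this mode and errs with probability at most $\beta/4$.

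If $\mathbb ED>2\alpha^2n$, McDiarmid's inequality bounds the probability of entering the mode by $e^{-2\alpha^4n}\le\beta/4$. Otherwise, let $p_x=\mathcal P(x)$ and let $\widehat{\mathcal P}$ be the empirical distribution. Cauchy–Schwarz and $1-(1-p)^n\ge\frac12\min\{1,np\}$ give
$$\mathbb E\,\mathrm{TV}(\widehat{\mathcal P},\mathcal P)\le\sum_x\min\{p_x,\sqrt{p_x/n}\}\le\Big(\sum_x\min\{p_x,1/n\}\Big)^{1/2}\le\sqrt{2\,\mathbb ED/n}\le2\alpha.$$
So, except with probability $2\alpha/\varepsilon=\beta/4$, all empirical averages are simultaneously within $\varepsilon$ of their means.

**Many distinct points: $D>\alpha^2n$.** Condition on the multiset of $S$. The pair consisting of its ordering and the seed is uniform over some number $V$ of possibilities. For large $n$,
$$\log V\ge b+\log(D!)\ge b+\tfrac12\alpha^2n\log n.$$
The rank of this pair gives a uniform point $\zeta\in\{0,1/V,\dots,(V-1)/V\}$.

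Run the ideal mechanism while maintaining a half-open interval containing $\zeta$, initially $[0,1)$. At each test, split the interval in proportion to the probabilities of the two outcomes, and follow the part containing $\zeta$.

Each run corresponds to an interval whose length is its ideal probability. Its simulated probability differs from this by at most $1/V$, and runs of ideal probability zero never occur. By Lemma 4.2, the two laws are within total variation distance $e^{(2r+3)U}/V$. By (6) and the second hypothesis of the theorem, this is at most $\beta/4$ when $C_2$ is large enough.

Together with Lemma 4.4, the total failure probability is at most $3\beta/4$. ∎

### 4.5 Proofs of the corollaries

Take $C_2$ for $\varepsilon=\beta=0.1$. Theorem 1.1 also applies to all larger domains, by extending the queries by zero.

*Proof of Corollary 1.3.* Existence follows from Theorem 1.2. For the converse, let $t=\log(k/d)\le n$ and $L=\lfloor\sqrt t\rfloor$. If $C$ is large, then so are $t$ and $n$, and we have $256\le L\le\sqrt n$, $6L\le t$ and $\log L\ge\frac13\log t$. For small $c$, the hypotheses give $b\le dt^2\le n^2$ and $d_0\le3C_1c\,d\le d$. Theorem 1.1 then defeats the mechanism within $d2^t=k$ queries. ∎

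*Proof of Corollary 1.4.* For the mechanisms, apply Theorem 1.2 with $b=0$ and $k=d2^t$. In the first row take $t=\lfloor n/(C_2\sqrt d)\rfloor$. In the second take $t=\lfloor2^{n\log n/(C_2d)}\rfloor$, which lies between $2$ and $n^{1/4}$. Both choices satisfy the hypotheses when $c\le1/C_2$ and $C\ge4$.

For the impossibility, apply Theorem 1.1 with $L=\max\{256,\lceil2^{C_1n\log n/d}\rceil\}$. Then $d_0\le d$, and $L\le\sqrt n$ whenever $d\ge3C_1n$. Thus $k_{\rm det}<d_02^{6L}$. In the second row $\log(6L)=O((n\log n)/d)$. In the third row $L=O(1)$ and $d_0=O(n\log n)$. ∎

## References

- [BLR13] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. *JACM*, 2013.
- [BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- [CCMY24] Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. *STOC*, 2024.
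- [CKM+26] E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085.
- [CSV25] C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. *ITCS*, 2025.
- [DFH+15a] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- [DFH+15b] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- [DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.
- [DPVV23] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.
- [Eli72] P. Elias. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.*, 1972.
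- [Ghe25] S. Ghentiyala. Efficient derandomization of differentially private counting queries. arXiv:2510.16959.
- [GKKM26] S. Ghentiyala, P. Kamath, R. Kumar, P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880.
- [GLL+26] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
- [GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
- [HH97] T. S. Han, M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inf. Theory*, 1997.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- [HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
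- [KV00] J. H. Kim, V. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.
- [LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 1999.
- [LT25] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. *STOC*, 2025.
- [Mat03] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- [RR10] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.
- [SU15] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
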